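# NECESSARY AND SUFFICIENT CONDITIONS FOR SEMIGLOBAL STABILIZATION BY ADDING INTEGRATORS TO SYSTEMS WITH STABILIZABLE LINEARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a nonlinear system becomes semiglobally stabilizable by static state feedback after integrators are added at its input. The system is smooth and has $n$ states, $m$ unconstrained inputs, no disturbances and a stabilizable linearization. Two conditions are together necessary and sufficient. First, bounded sets can be steered close to the origin by open-loop controls that depend continuously on the initial state and vanish when it is zero. Second, the set of equilibria passes a degree test. For a single-input polynomial system, the test says that the origin lies on no simple closed curve of equilibria. When the conditions hold, $6n+m+11$ integrators per input suffice and the feedback is smooth, even if no stabilizing virtual control exists. For this stabilization problem, the small-gain condition on vector control Lyapunov functions can be replaced by a connectivity condition together with the degree test. An example shows that "semiglobal" cannot be replaced by "global".

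## 1. Introduction

The Artstein-Sontag theorem [1,16] reduces feedback stabilization to the search for a control Lyapunov function. Karafyllis and Jiang [10] extended it to Vector Control Lyapunov Functions (VCLFs), whose components are linked by compatibility and small-gain conditions. In both results necessity comes from a converse Lyapunov theorem, so they do not say which systems possess the required functions. Among the problems left open in [10] is that of finding "adding an integrator" results which modify the backstepping methodology.

Backstepping starts from a virtual control that already stabilizes the reduced system [4,20,21]. Coron and Praly [7] showed, for the local problem, that this is not necessary: an integrator can create stabilizability. There are also degree obstructions that survive the addition of integrators [5,11] (see [15] for stabilization in the large and [12] for recent work). This leaves a basic question: *which systems become stabilizable when enough integrators are added?*

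The main result of this paper (Theorem 3.1) answers the question for semiglobal stabilization of smooth, disturbance-free systems with unconstrained inputs and stabilizable linearization. The answer involves no Lyapunov function. It consists of

i) an open-loop steering condition, similar to the continuous reachability of Coron [6], and

ii) a degree condition on the set of equilibria.

The number of integrators needed is bounded in terms of $n$ and $m$ alone. The theorem covers single-input systems and does not require the linearization at any equilibrium to be controllable.

A chain of integrators is much more restrictive than a dynamic compensator. Each added state is a derivative of the plant input, and its initial value cannot be chosen. We show that the chain can nevertheless store information while the state is moving. The information is carried by a small, fast oscillation of the input, whose phase is a function of the state. The construction borrows from vibrational control [13], embedding by successive derivatives [9,19], immersion and invariance [2] and high-gain backstepping [20]. To our knowledge, the sufficiency part of Theorem 3.1 is new.

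Section 2 introduces the two conditions. Section 3 states and proves the main result. Section 4 applies it to VCLFs and gives three examples. The Appendix contains the proofs of the auxiliary results.

**Notation and Terminology.**

* $|x|$ is the Euclidean norm, $A^\top$ is the transpose of $A$, $\Re_+=[0,+\infty)$ and $\mathbb T^d=(\Re/2\pi\mathbb Z)^d$. "Smooth" means $C^\infty$.
* The *local degree* of a continuous map $\Re^l\to\Re^l$ at an isolated zero is its Brouwer degree on a small ball around that zero. For $l=1$ it equals $\pm1$ exactly when the map changes sign.
* Sard's theorem, Hopf's theorem and the elementary properties of the degree are used as in [14].

## 2. Background and Hypotheses

We consider the system

$$\dot x=f(x,y),\qquad x\in\Re^n,\ y\in\Re^m \tag{2.1}$$

under the following standing hypothesis.

**(H)** $f$ is smooth, $f(0,0)=0$, and the pair $(\partial_xf(0,0),\partial_yf(0,0))$ is stabilizable.

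Adding $r\ge1$ integrators gives

$$\Sigma_r:\qquad \dot x=f(x,y_1),\quad \dot y_1=y_2,\quad\dots,\quad \dot y_r=u\in\Re^m. \tag{2.2}$$

**Definition 2.1:** *$\Sigma_r$ is semiglobally stabilizable if, for every compact $K\subset\Re^{n+mr}$, some locally Lipschitz feedback $u(x,y_1,\dots,y_r)$ makes the origin an asymptotically stable equilibrium whose region of attraction contains $K$. It is smoothly semiglobally stabilizable if the feedback can always be chosen smooth, with the origin locally exponentially stable.*

Write $z=(x,y_1)$, $E=\{z:f(z)=0\}$ and $E_R=\{z\in E:|z|\le R\}$. By (H), the Jacobian of $f$ has rank $n$ at the origin. Hence $E$ is an $m$-dimensional manifold near the origin. Our two conditions are the following.

**(C)** For every $R>1$ there exist $T>0$ and a continuous map $Y:[0,T]\times\{|x_0|\le R\}\to\Re^m$, with $Y(t,0)\equiv0$, such that each solution of $\dot x=f(x,Y(t,x_0))$, $x(0)=x_0$, exists on $[0,T]$ and satisfies $|x(T)|<1/R$.

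**(E)** For every $R>0$ there exists a continuous map $\varphi:E_R\to\Re^m$ that vanishes only at the origin and has local degree $\pm1$ there.

The necessity of (E) rests on a classical result.

**Index Theorem ([11], §52):** *A locally Lipschitz vector field on $\Re^l$ has local degree $(-1)^l$ at an asymptotically stable equilibrium.*

**Lemma 2.2:** *If a locally Lipschitz feedback $u$ makes the origin of $\Sigma_r$ asymptotically stable, then the restriction of $z\mapsto u(z,0,\dots,0)$ to $E$ has an isolated zero at the origin, with local degree $\pm1$.*

**Proof:** Replace $z$ by local coordinates $(a,\zeta)\in\Re^n\times\Re^m$ with $a=f(z)$. The maps

$$(a,\zeta,y_2,\dots,y_r)\mapsto\big(a,y_2,\dots,y_r,\;u(sa,\zeta,sy_2,\dots,sy_r)\big),\qquad s\in[0,1],$$

all have the same zeros. For $s=1$ we get the closed-loop vector field. For $s=0$ we get, up to a permutation, the product of an identity map and the restriction in the statement. The Index Theorem gives the result. ◁

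Condition (E) is often easy to check. The next result is proved in the Appendix.

**Proposition 2.3:** *Assume (H).*

**(i)** *Let $m=1$, and let $I$ be the arc of $E$ inside a small open ball around the origin. Then (E) holds if and only if no compact connected subset of $E\setminus I$ contains both endpoints of $I$. For polynomial $f$, this holds if and only if the origin lies on no simple closed curve contained in $E$.*

**(ii)** *If $0$ is a regular value of $f$, then (E) holds if and only if the connected component of $E$ containing the origin is unbounded.*

## 3. The Main Result

**Theorem 3.1:** *Under hypothesis (H), the following are equivalent.*

**(a)** *$\Sigma_r$ is semiglobally stabilizable for some $r\ge1$.*

**(b)** *Conditions (C) and (E) hold.*

**(c)** *$\Sigma_r$ is smoothly semiglobally stabilizable for every $r\ge6n+m+11$.*

We need three lemmas, proved in the Appendix, and one proposition. Write $\Sigma_1$ as $\dot z=F(z,v)$, where $F(z,v)=(f(z),v)$. The first lemma gives a virtual control that is stabilizing only locally but creates no other equilibrium in a given ball.

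**Lemma 3.2:** *Assume (H) and (E). For every $R>0$ there is a smooth $\kappa:\Re^{n+m}\to\Re^m$ with $\kappa(0)=0$ such that the Jacobian of $F(z,\kappa(z))$ at $0$ is Hurwitz and $F(z,\kappa(z))\ne0$ for $0<|z|\le R$.*

Set $p=n+3$ and write $\Sigma_{p+1}$ as

$$\dot\xi=g(X),\qquad\dot\eta=v,\qquad X=(\xi,\eta),\quad \xi=(x,y_1,\dots,y_p),\quad\eta=y_{p+1}. \tag{3.1}$$

Let $Z=g^{-1}(0)$ be the set where $\xi$ is at rest. The second lemma gives open-loop motions that avoid $Z$.

**Lemma 3.3:** *Assume (C), and let $R,\kappa$ be as in Lemma 3.2. There exist $\delta,\tau>0$ with the following property. For every neighborhood $O$ of $X=0$ there exist $T>\tau$ and a smooth $\pi:\Re\times\Re^{n+m}\to\Re^m$ such that, for $|\zeta|\le R$, the solution $z^*(t,\zeta)$ of $\dot z=F(z,\pi(t,\zeta))$, $z(0)=\zeta$, exists on $[0,T]$. Moreover, with $X^*=(z^*,\pi,\partial_t\pi,\dots,\partial_t^{p-1}\pi)$ and for $t\in[0,T]$:*

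**(i)** *$\pi(t,\zeta)=\kappa(z^*(t,\zeta))$ if $t\le\tau$ or $|\zeta|\le\delta$;*

**(ii)** *$X^*(t,\zeta)\notin Z$ if $\zeta\ne0$;*

**(iii)** *$X^*(T,\zeta)\in O$.*

The third lemma provides the oscillation that carries the information. Let $D=\mathrm{diag}(1,\dots,N)$. For a smooth $S:\mathbb T^d\to\Re^{m\times N}$, $a\in\Re^d$ and $\varrho\in\Re$, define

$$S_j(\theta,a,\varrho)=\frac{d^j}{ds^j}\Big|_{s=0}S(\theta+sa)\,e^{-s\varrho D}. \tag{3.2}$$

Let $M(\theta,a,\varrho)\in\Re^{mq\times N}$ be obtained by stacking $S_1,\dots,S_q$.

**Lemma 3.4:** *If $q\ge N$ and $mq\ge2d+N$, then $S$ can be chosen so that $M(\theta,a,\varrho)$ has rank $N$ whenever $(a,\varrho)\ne0$.*

The central step replaces a controller with memory by a static one. Let $g:\Re^{d+m}\to\Re^d$ be any smooth map with $g(0)=0$, and let $Z=g^{-1}(0)$. Consider the system

$$\dot\xi=g(X),\qquad\dot\eta=k(X,\lambda),\qquad\dot\lambda=h(X,\lambda),\qquad\lambda\in\Re^N, \tag{3.3}$$

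where $k,h$ are smooth and vanish at the origin. Given a smooth $W(X)\ge0$ with $W(0)=0$ and constants $b_1,\dots,b_N>0$, define

$$\mathcal T_s=\{(X,\lambda):W(X)\le s,\ |\lambda_i|\le sb_i\text{ for all }i\}.$$

For a compact set $K_0\subset\Re^{d+m}$ we use the following hypotheses.

**(M1)** $\mathcal T_1$ is compact. There is $c>0$ such that, on $\mathcal T_1$, we have $c|X|^2\le W\le c^{-1}|X|^2$ and $\nabla W\cdot(g,k)\le-cW$. Moreover, on $\mathcal T_1$, $\lambda_ih_i\le0$ whenever $|\lambda_i|\ge b_i/2$.

**(M2)** Each solution $(\bar X,\bar\lambda)$ of (3.3) starting in $K_0\times\{0\}$ reaches $\mathcal T_{1/2}$ at some time $t_1$. The times $t_1$, and the solutions on $[0,t_1]$, are uniformly bounded. There is $\ell>0$ such that $\bar\lambda(t)=0$ whenever $t<t_1$ and $\mathrm{dist}(\bar X(t),Z)<3\ell$.

Thus, until the terminal set is reached, the memory is in use only while $\xi$ is moving.

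**Proposition 3.5:** *Assume (M1), (M2), $q\ge N$ and $mq\ge2d+N$. For every compact $K_1\subset\Re^{mq}$ there is a smooth feedback $u(X,w)$ for*

$$\dot\xi=g(X),\quad\dot\eta=w_1,\quad\dot w_1=w_2,\quad\dots,\quad\dot w_q=u \tag{3.4}$$

*that makes the origin locally exponentially stable, with region of attraction containing $K_0\times K_1$.*

**Proof:** Choose a smooth $\rho:\Re^{d+m}\to[0,1]$ with $\rho=1$ where $\mathrm{dist}(X,Z)\le\ell$ and $\rho=0$ where $\mathrm{dist}(X,Z)\ge2\ell$. Take $S$ from Lemma 3.4, and evaluate $S_j$ and $M$ at $(\theta,g(X),\rho(X))$. Since $(g,\rho)$ never vanishes, $M$ always has rank $N$.

*Step 1: Scaling.* For small $\alpha>0$, put

$$\theta=\alpha^{-2}\xi\bmod2\pi,\qquad\bar w_j=\alpha^{2j-1}w_j,\qquad\bar u=\alpha^{2q+1}u.$$

A prime denotes $\alpha^2\,d/dt$. System (3.4) becomes

$$\theta'=g,\qquad\xi'=\alpha^2g,\qquad\eta'=\alpha\bar w_1,\qquad\bar w'=J\bar w+B\bar u, \tag{3.5}$$

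where $(J,B)$ is the pair of matrices of a chain of $q$ integrators. Fix $L$ and a symmetric $\Pi>0$ such that $H=J+BL$ satisfies $\Pi H+H^\top\Pi\le-2\Pi$.

Define functions of $(\theta,X,\lambda,\alpha)$ by $\gamma_1=S_1\lambda+\alpha k$ and $\gamma_{j+1}=\mathcal L\gamma_j$, where

$$\mathcal L\phi=(\partial_\theta\phi)g+\alpha^2(\partial_\xi\phi)g+\alpha(\partial_\eta\phi)\gamma_1+(\partial_\lambda\phi)(\alpha^2h-\rho D\lambda).$$

These functions are smooth, also at $\alpha=0$, and they vanish at $(X,\lambda)=0$. Let $\gamma=(\gamma_1,\dots,\gamma_q)$. By (3.2),

$$\gamma=M\lambda\ \text{ for }\alpha=0,\qquad\text{and}\qquad\mathcal L\gamma=J\gamma+B\gamma_{q+1}. \tag{3.6}$$

*Step 2: The feedback.* Choose $R_0$ so that $|X|,|\lambda|\le R_0-1$ on $\mathcal T_1$ and along the solution segments in (M2). Let

$$\mathcal R=\Big\{(\theta,X,\bar w):|X|\le R_0,\ |\bar w|\le2+R_0\max_{\theta,\,|X|\le R_0}\|M\|\Big\}.$$

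Consider the following equation for $\lambda$:

$$M^\top\Pi\,\big(\bar w-\gamma(\theta,X,\lambda,\alpha)\big)=0. \tag{3.7}$$

For $\alpha=0$ it is linear, with invertible matrix $M^\top\Pi M$. By the implicit function theorem, it has a smooth solution $\lambda(\theta,X,\bar w,\alpha)$ on a neighborhood of $\mathcal R\times\{0\}$. This solution vanishes when $(X,\bar w)=0$, and also when $(\bar w,\alpha)=0$.

From now on $\lambda$ denotes this function of the state. Set

$$e=\bar w-\gamma,\qquad\bar u=\gamma_{q+1}+Le, \tag{3.8}$$

and extend $\bar u$ smoothly outside $\mathcal R$. This is a static feedback that vanishes at the origin. All estimates below hold on $\mathcal R$, with constants independent of $\alpha$.

*Step 3: The closed loop.* Define $\Delta$ by $\lambda'=\alpha^2h-\rho D\lambda+\Delta$. From (3.5), (3.6) and (3.8),

$$e'=He-(\partial_\lambda\gamma)\Delta-\alpha(\partial_\eta\gamma)e_1,\qquad\partial_\lambda\gamma=M+O(\alpha). \tag{3.9}$$

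Differentiate the identity $M^\top\Pi e=0$. Since $M'$ is bounded, we get $M^\top\Pi(\partial_\lambda\gamma)\Delta=O(|e|)$, and hence $\Delta=O(|e|)$. The same identity gives $e^\top\Pi(\partial_\lambda\gamma)\Delta=O(\alpha|e|^2)$. Therefore $(e^\top\Pi e)'\le-e^\top\Pi e$ for small $\alpha$. With $\psi=\alpha^{-2}|e|$, it follows that

$$|e(t)|\le C|e(0)|\exp\big(-t/(2\alpha^2)\big),\qquad\int\psi\,dt\le C|e(0)|. \tag{3.10}$$

To remove the oscillation from $\eta$, put $\tilde X=(\xi,\eta-\alpha S(\theta)\lambda)$. We have

$$\dot\eta=k+\alpha^{-1}(S_1\lambda+e_1),\qquad\frac{d}{dt}(\alpha S\lambda)=\alpha^{-1}(S_1\lambda+S\Delta)+\alpha Sh.$$

Writing $\nu=|(X,\lambda)|$, we obtain $|\tilde X-X|=O(\alpha\nu)$ and

$$\dot{\tilde X}=\big(g(X),k(X,\lambda)\big)+O(\alpha\nu+\psi),\qquad\dot\lambda=h(X,\lambda)-\alpha^{-2}\rho(X)D\lambda+O(\psi). \tag{3.11}$$

*Step 4: Reaching the terminal set.* Take an initial state in $K_0\times K_1$. Then $\bar w(0)=O(\alpha)$, so $\lambda(0)$, $e(0)$ and $\int\psi\,dt$ are all $O(\alpha)$. Since $\bar w=\gamma+e$, the solution stays in $\mathcal R$ as long as $|X|,|\lambda|<R_0$.

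Let $(\bar X,\bar\lambda)$ be the solution of (3.3) starting at $(X(0),0)$. Suppose $t<t_1$ and $|X-\bar X|<\ell$. If $\rho(X)\ne0$, then $\bar\lambda=0$ by (M2). In all cases, therefore,

$$(\lambda-\bar\lambda)^\top\rho(X)D\lambda\ge0.$$

So the large term in (3.11) cannot increase the distance $d_0=|(\tilde X-\bar X,\lambda-\bar\lambda)|$. As long as $|X-\bar X|<\ell$ and $|X|,|\lambda|<R_0$, we have $\dot d_0\le C(d_0+\alpha+\psi)$ almost everywhere. Gronwall's inequality and a first-exit argument give $d_0=O(\alpha)$ on $[0,t_1]$. Thus $(X,\lambda)$ is within $O(\alpha)$ of $\mathcal T_{1/2}$ at time $t_1$.

*Step 5: Convergence.* Put $\tilde W=W(\tilde X)$. While $(X,\lambda)\in\mathcal T_1$, (M1) and (3.11) give

$$\dot{\tilde W}\le-c\tilde W+C\alpha\nu^2+C\psi\nu,\qquad\frac{d}{dt}|\lambda_i|\le C\psi\ \text{ whenever }|\lambda_i|\ge b_i/2. \tag{3.12}$$

Hence $\tilde W\le\frac12+O(\alpha)$ and $|\lambda_i|\le\frac12b_i+O(\alpha)$, so the solution never leaves $\mathcal T_1$. Moreover, $\limsup_{t\to\infty}\tilde W=O(\alpha)$. Eventually $|X|\le\ell$, and then $\rho(X)=1$ because $0\in Z$. There,

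$$\frac{d}{dt}|\lambda|^2\le-2\alpha^{-2}|\lambda|^2+C|\lambda|\nu+C\psi\nu.$$

The function $U=\tilde W+|\lambda|^2$ is bounded above and below by positive multiples of $\nu^2$. Adding the two differential inequalities gives, for small $\alpha$,

$$\dot U\le-\tfrac c2U+C\psi\sqrt U. \tag{3.13}$$

By (3.10) and (3.13), $X$, $\lambda$ and $e$ tend to zero, and so does $\bar w=\gamma+e$.

Finally, fix $\alpha$. Inequalities (3.10) and (3.13) hold in a full neighborhood of the origin, where $|(X,w)|$ and $|(X,\lambda,e)|$ are comparable. They imply local exponential stability. ◁

**Proof of Theorem 3.1:** The implication (c)⇒(a) is trivial.

*(a)⇒(b).* Given $R$, take a feedback $u$ whose region of attraction contains all points $(z,0,\dots,0)$ with $|z|\le R$. Let $Y(t,x_0)$ be the $y_1$-component of the solution starting at $(x_0,0,\dots,0)$. Convergence is uniform on compact subsets of the region of attraction, so (C) holds.

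The map $\varphi(z)=u(z,0,\dots,0)$ has no zero in $E_R\setminus\{0\}$, since such a zero would be a second equilibrium. Lemma 2.2 now gives (E).

*(b)⇒(c).* We apply Proposition 3.5 to (3.1), with

$$d=n+mp,\qquad N=n+m+1,\qquad q=r-p-1\ge5n+m+7.$$

Then $q\ge N$ and $mq\ge m(2n+7)+3n+1=2d+N$. It suffices to construct, for any compact $K_0$, a system (3.3) satisfying (M1) and (M2). Its memory will be $\lambda=(\sigma,\mu)\in\Re\times\Re^{n+m}$, where $\sigma$ is a clock and $\mu$ records the initial value of $z$.

*Step 1: Preliminary choices.* Choose $R>1$ with $|z|\le R$ on $K_0$. Take $\kappa,\delta,\tau$ from Lemmas 3.2 and 3.3, and put $b=\delta/(4(n+m))$. Choose a positive definite quadratic form $V(z)$ such that

$$V(z)\le1\quad\Longrightarrow\quad|z|\le b/2\ \text{ and }\ \nabla V(z)F(z,\kappa(z))\le-|z|^2.$$

Let $\omega^0(X)=(\omega_1^0,\dots,\omega_p^0)$ consist of $y_2-\kappa(z)$ and its first $p-1$ derivatives along (3.1). Then $(z,\omega^0)$ are global coordinates.

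Choose gains $L_j$ and a positive definite quadratic form $Q_1(\omega)\le|\omega|^2$ such that the linear system

$$\dot\omega_j=\omega_{j+1}\ \ (j<p),\qquad\dot\omega_p=\sum_{j=1}^p\varepsilon^{j-1-p}L_j\omega_j \tag{3.14}$$

satisfies $\dot Q_1\le-2Q_1$ for $\varepsilon=1$. For $\varepsilon\in(0,1]$, define $Q_\varepsilon(\omega)=Q_1(\omega_1,\varepsilon\omega_2,\dots,\varepsilon^{p-1}\omega_p)$. Then $Q_\varepsilon(\omega)\le|\omega|^2$, and $\dot Q_\varepsilon\le-2Q_\varepsilon/\varepsilon$ along (3.14).

Apply Lemma 3.3 with $O=\{V(z)+|\omega^0|^2<1/4\}$ to obtain $T$ and $\pi$. By Lemma 3.3(ii) and compactness, there is $\ell>0$ such that

$$\mathrm{dist}(X^*(t,\zeta),Z)\ge5\ell\qquad\text{for }t\in[0,T],\ |\zeta|\le R,\ V(\zeta)\ge1/8. \tag{3.15}$$

*Step 2: The controller.* Let $\beta(\sigma,\mu)\in[0,1]$ be smooth. Require $\beta=0$ if $\sigma\le\tau/2$ or $|\mu|\le\delta/2$, and $\beta=1$ if $\sigma\ge\tau$ and $|\mu|\ge\delta$. Put

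$$\hat\kappa(z,\sigma,\mu)=(1-\beta)\kappa(z)+\beta\,\pi(\sigma,\mu).$$

Let $\omega(X,\sigma,\mu)$ consist of $y_2-\hat\kappa$ and its first $p-1$ derivatives along (3.1), computed with $\dot\sigma=1$ and $\dot\mu=0$. Let $v=k(X,\lambda)$ be the unique law that yields (3.14) under the same convention.

If $\sigma\le\tau/2$ or $|\mu|\le\delta/2$, then $\omega=\omega^0$ and $k$ does not depend on $\lambda$. By Lemma 3.3(i), $\hat\kappa(z^*(t,\zeta),t,\zeta)=\pi(t,\zeta)$. Consequently,

$$\omega(X^*(t,\zeta),t,\zeta)=0. \tag{3.16}$$

Define $\mathcal T_s$ using $W=V(z)+Q_\varepsilon(\omega^0)$, the bound $2(T+2)$ for $\sigma$, and the bound $b$ for each $\mu_i$. The memory dynamics are

$$\dot\sigma=\chi_1(X,\sigma)\,\chi_2(X,\sigma,\mu),\qquad\dot\mu=c_1(\sigma)(z-\mu)-c_2(\sigma)\mu. \tag{3.17}$$

The smooth functions $\chi_1,\chi_2\in[0,1]$ and $c_1,c_2\ge0$ are chosen as follows, where $\vartheta>0$ is a further small parameter.

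* $\chi_1=1$ if $Q_\varepsilon(\omega^0)\le\varepsilon^{2p}$ or $\sigma\ge\tau/2$. Also, $\chi_1=0$ if $Q_\varepsilon(\omega^0)\ge2\varepsilon^{2p}$ and $\sigma\le\tau/4$.
* $\chi_2=0$ at the origin and for $|\sigma|\ge T+2$. Also, $\chi_2=1$ at all points outside $\mathcal T_{1/2}$ with $|\sigma|\le T+1$.
* $c_1$ is supported in $[\sqrt\varepsilon,4\sqrt\varepsilon]$ and equals $1/\varepsilon$ on $[2\sqrt\varepsilon,3\sqrt\varepsilon]$.
* $c_2=0$ for $\sigma\le T$, and $c_2=\vartheta^{-2}$ for $\sigma\ge T+\vartheta$.

*Step 3: Verification of (M1).* Both $k$ and $h$ vanish at the origin. On $\mathcal T_1$ we have $|\mu|\le\delta/4$, so $\omega^0$ obeys (3.14). Hence

$$\dot W\le-|z|^2+C|z|\sqrt{Q_\varepsilon}-2Q_\varepsilon/\varepsilon,$$

with $C$ independent of $\varepsilon$. This gives the inequality for $W$ when $\varepsilon$ is small. The sign conditions on $h$ follow from (3.17), the choice of $\chi_2$ and $|z_i|\le b/2$.

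*Step 4: Verification of (M2).* Only the solution up to its entry into $\mathcal T_{1/2}$ matters, and we will show that entry occurs before $\sigma$ reaches $T+1$. We may therefore put $\chi_2=1$. Let $\zeta=z(0)$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform on $K_0$.

As long as $\sigma\le T$, either $\sigma<\tau/2$, or $\dot\sigma=1$ and $\dot\mu=0$. So $\omega$ obeys (3.14) throughout, and $Q_\varepsilon(\omega(t))\le Ce^{-2t/\varepsilon}$. It follows that $\chi_1=1$ after a time $O(\varepsilon|\log\varepsilon|)$, so $\sigma(t)=t+o(1)$. Moreover,

$$\dot z=F(z,\hat\kappa+\omega_1),\qquad|\omega_1(t)|\le Ce^{-t/\varepsilon}.$$

While $\sigma\le4\sqrt\varepsilon$, we have $z=\zeta+o(1)$. At the end of this interval, $\mu$ is a weighted average of those values of $z$ and of $\mu(0)=0$, the latter having weight at most $\exp(-1/\sqrt\varepsilon)$. Thus $\mu=\zeta+o(1)$, and $\mu$ then stays constant until $\sigma=T$. By continuous dependence,

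$$z(t)=z^*(\sigma(t),\zeta)+o(1)\qquad\text{while }\sigma\le T.$$

Let $t_0$ be the first time at which $Q_\varepsilon(\omega)\le2\varepsilon^{2p}$. On $[0,t_0]$ we have $\lambda=0$. From $t_0$ on we have $|\omega|=O(\varepsilon)$. Now $X$ is a continuous function of $(z,\omega,\sigma,\mu)$ that does not depend on $\varepsilon$, and does not depend on $\mu$ when $\sigma\le\tau/2$. Therefore (3.16) gives

$$X(t)=X^*(\sigma(t),\zeta)+o(1)\qquad\text{for }t\ge t_0,\ \sigma(t)\le T. \tag{3.18}$$

Fix $\varepsilon$ small. If $V(\zeta)\le1/8$, the solution is already in $\mathcal T_{1/2}$ at time $t_0$. Otherwise, (3.15) and (3.18) keep $X$ at distance at least $4\ell$ from $Z$, from time $t_0$ until $\sigma=T$. At that moment $X\in O$, so $W<1/4$.

While $T\le\sigma\le T+2\vartheta$, the norm of $\mu$ is non-increasing, and it shrinks at least by the factor $e^{-1/\vartheta}$. Meanwhile $X$ moves by $O(\vartheta)$, because $k$ does not depend on $\vartheta$. For small $\vartheta$, the solution therefore enters $\mathcal T_{1/2}$ while still at distance at least $3\ell$ from $Z$. This proves (M2), and Proposition 3.5 completes the proof. ◁

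**Discussion and Explanations:**

**(a)** The feedback depends on the compact set, but the number of integrators does not. If $6n+m+11$ integrators do not suffice, no number does.

**(b)** Any locally Lipschitz time-varying or dynamic controller that stabilizes (2.1) semiglobally and keeps the origin at rest yields (C). For such systems, (E) is the only obstruction to static semiglobal stabilization of $\Sigma_r$ with $r\ge6n+m+11$.

**(c)** The integrators need not be artificial. A smooth strict-feedback actuator with invertible input coefficients and $r$ stages can be brought to the form (2.2) by a change of coordinates and feedback.

## 4. Application to Vector Control Lyapunov Functions

Let $f(x,y)=f_0(x)+G(x)y$. Let $V_1,\dots,V_k\in C^1(\Re^n;\Re_+)$ be such that $\max_iV_i$ is positive definite and radially unbounded. For $c\in(0,+\infty)^k$, put

$$K(c)=\{x:V_i(x)\le c_i\text{ for all }i\}.$$

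Let $\Omega$ be the set of all $c$ with the following property: for each $x\in K(c)$ there is $y\in\Re^m$ such that

$$\nabla V_i(x)f(x,y)<0\qquad\text{for all }i\text{ with }V_i(x)=c_i. \tag{4.1}$$

For $m=1$, the solvability of (4.1) can be checked on pairs of indices ([10], Lemma 3.5).

**Corollary 4.1:** *Assume (H). Suppose that, for every $L>1$, some path in $\Omega$ joins a vector with all entries larger than $L$ to a vector with all entries smaller than $1/L$. Let $r\ge6n+m+11$. Then $\Sigma_r$ is smoothly semiglobally stabilizable if and only if (E) holds.*

**Proof:** We verify (C). If $y$ satisfies (4.1) at $(x,c)$, it does so at all nearby pairs $(\tilde x,\tilde c)$ with $\tilde x\in K(\tilde c)$, since no new index can become active. By compactness $\Omega$ is open, so the path $c(s)$, $s\in[0,1]$, may be taken smooth.

No index is active at $x=0$, and (4.1) is convex in $y$. A partition of unity therefore gives a smooth $\phi(x,s)$ with $\phi(0,s)=0$ such that $y=\phi(x,s)$ satisfies (4.1) for all $x\in K(c(s))$. By compactness, the left-hand sides of (4.1) are at most $-\delta_0$ for some $\delta_0>0$.

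Apply $y=\phi(x,t/T)$, where $T>\max_{i,s}|dc_i/ds|/\delta_0$. No difference $V_i(x(t))-c_i(t/T)$ can be the first to reach zero from below. Hence every solution with $\max_iV_i(x_0)\le L$ satisfies $\max_iV_i(x(T))<1/L$. The resulting input signals give (C). ◁

To compare with [10], take Definition 3.1 there with no disturbances and $\eta\equiv-1$. Define $\Gamma_i(c)=\max_j\gamma_{i,j}(c_j)$. The compatibility conditions in [10] place every positive $c$ with $\Gamma(c)\le c$ in $\Omega$. The small-gain conditions make $c(s)=\max_{0\le l<k}\Gamma^l(s,\dots,s)$, $s>0$, a *monotone* path of such vectors (compare [8]).

Corollary 4.1 accepts any path and involves no gain functions. The price is condition (E), the added integrators and a semiglobal conclusion. For polynomial data with rational coefficients, $\Omega$ is semialgebraic. The path hypothesis can then be decided by computing connected components [3], and so can (E) when $m=1$.

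The following examples have the form

$$\dot x=\phi(x,y)\,y,\qquad x,y\in\Re. \tag{4.2}$$

In each of them $\phi(0,0)>0$, $\phi\ge0$ for $|y|\le3/4$, and every vertical line contains at most countably many zeros of $\phi$. So (H) holds.

Condition (C) holds as well. Following the use of time variation in [18], apply

$$y=-\frac{x}{1+x^2}\Big(1+\frac12\sin t\Big).$$

Then $|x|$ is non-increasing. By periodicity, the limit of any solution is a constant solution, and only $0$ is one. Convergence is uniform on bounded sets because scalar solutions are ordered.

**Example 4.2 (no stabilizing virtual control):** Let

$$\phi=\big((x-2)^2+(y+1)^2-1\big)^2(1+y).$$

The set $E$ consists of the lines $y=0$ and $y=-1$ and a circle that touches $y=0$ at $(2,0)$. The negative $x$-axis is a component of $E\setminus\{0\}$, so (E) holds. By Theorem 3.1, $\Sigma_r$ is smoothly semiglobally stabilizable for every $r\ge18$.

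However, no locally Lipschitz feedback $u(x,y)$ stabilizes $\Sigma_1$ on the disc of radius $4$. Indeed, the Index Theorem and the homotopy in Lemma 2.2 force $u(x,0)<0$ for small $x>0$. Since there is no other equilibrium in the disc, $u<0$ on the whole circle. Consider the set

$$\{x\ge2\}\cup\Big\{1\le x\le2,\ y\le-1+\sqrt{1-(x-2)^2}\Big\}.$$

On its two vertical boundary rays we have $\dot x\ge0$. On its boundary arc we have $\dot x=0$ and $\dot y<0$. The set is therefore forward invariant, and $(2,0)$ is not attracted to the origin.

Thus the polynomial control-affine system $\Sigma_1$ has no VCLF in the sense of [10], and it offers no stabilizing virtual control from which to start backstepping. Further integrators nevertheless make it semiglobally stabilizable. ◁

**Example 4.3 (condition (E) cannot be dropped):** Let $\phi=(x^2+y^2-1)^2$. The segment $[-1,1]\times\{0\}$ and the upper unit semicircle form a simple closed curve in $E$. Hence no $\Sigma_r$ is semiglobally stabilizable, although (C) holds. ◁

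**Example 4.4 (the conclusion cannot be made global):** For $j\ge2$, let $C_j$ be the polygonal line through

$$(1,1/j),\quad(j,1/j),\quad(0,j),\quad(-j,1/j),\quad(-1,1/j).$$

These lines are pairwise disjoint. Let $\phi\ge0$ be smooth, with zero set equal to the closure of $\bigcup_jC_j$. Then $E$ is the union of the $x$-axis and the $C_j$. Each $C_j$ is open and closed in $E$, so (E) holds by Proposition 2.3(i).

Suppose that $u$ is a locally Lipschitz global stabilizer of some $\Sigma_r$. By Lemma 2.2, $u(z,0,\dots,0)$ has opposite signs at $z=(\pm1,0)$. It then has opposite signs at $(\pm1,1/j)$ for large $j$, so it vanishes somewhere on $C_j$. This gives a second equilibrium, a contradiction.

A different gap between semiglobal and global stabilization, for scalar systems without integrators, is described in [17]. ◁

## 5. Concluding Remarks

For smooth, disturbance-free systems with unconstrained inputs and stabilizable linearization, adding integrators yields static semiglobal stabilizability exactly when (C) and (E) hold. The proof is an existence argument based on high gains and high frequencies, and it gives no useful bound on the control effort.

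The following questions remain open here:

i) whether a global version holds when (E) is satisfied by a single map on all of $E$;

ii) what the smallest sufficient number of integrators is, and whether it must grow with $n$;

iii) how to treat disturbances and input constraints, which [10] allows.

## References

[1] Z. Artstein, "Stabilization with relaxed controls", *Nonlinear Analysis*, 7, 1983.

[2] A. Astolfi and R. Ortega, "Immersion and invariance: a new tool for stabilization and adaptive control of nonlinear systems", *IEEE Trans. Automatic Control*, 48, 2003.

[3] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[4] C. I. Byrnes and A. Isidori, "New results and examples in nonlinear feedback stabilization", *Systems & Control Letters*, 12, 1989.

[5] J.-M. Coron, "A necessary condition for feedback stabilization", *Systems & Control Letters*, 14, 1990.

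[6] J.-M. Coron, "On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law", *SIAM J. Control Optim.*, 33, 1995.

[7] J.-M. Coron and L. Praly, "Adding an integrator for the stabilization problem", *Systems & Control Letters*, 17, 1991.

[8] S. N. Dashkovskiy, B. S. Rüffer and F. R. Wirth, "Small gain theorems for large scale systems and construction of ISS Lyapunov functions", *SIAM J. Control Optim.*, 48, 2010.

[9] J.-P. Gauthier and I. Kupka, *Deterministic Observation Theory and Applications*, Cambridge University Press, 2001.

[10] I. Karafyllis and Z.-P. Jiang, "Global stabilization of nonlinear systems based on vector control Lyapunov functions", *IEEE Trans. Automatic Control*, 58, 2013. Numbering follows arXiv:1201.2478.

[11] M. A. Krasnosel'skii and P. P. Zabreiko, *Geometrical Methods of Nonlinear Analysis*, Springer, 1984.

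[12] M. D. Kvalheim, "Obstructions to asymptotic stabilization", *SIAM J. Control Optim.*, 61, 2023.

[13] S. M. Meerkov, "Principle of vibrational control: theory and applications", *IEEE Trans. Automatic Control*, 25, 1980.

[14] J. W. Milnor, *Topology from the Differentiable Viewpoint*, Princeton University Press, 1997.

[15] S. Nikitin, "Stabilizability of nonlinear systems", Report 68, Arbeitsgruppe Technomathematik, Universität Kaiserslautern, 1992.

[16] E. D. Sontag, "A 'universal' construction of Artstein's theorem on nonlinear stabilization", *Systems & Control Letters*, 13, 1989.

[17] E. D. Sontag, "Stability and stabilization: discontinuities and the effect of disturbances", arXiv:math/9902026, 1999.

[18] E. D. Sontag and H. J. Sussmann, "Remarks on continuous feedback", *Proc. IEEE Conf. Decision and Control*, 1980.

[19] F. Takens, "Detecting strange attractors in turbulence", *Lecture Notes in Mathematics*, 898, Springer, 1981.

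[20] A. Teel and L. Praly, "Tools for semiglobal stabilization by partial state and output feedback", *SIAM J. Control Optim.*, 33, 1995.

[21] J. Tsinias, "Sufficient Lyapunov-like conditions for stabilization", *Math. Control Signals Systems*, 2, 1989.

## Appendix

**Proof of Proposition 2.3:** (i) Let $z_\pm$ be the endpoints of $I$. A map $\varphi$ as in (E) has opposite signs at $z_\pm$. Hence, if (E) holds, no compact connected subset of $E\setminus I$ contains both points.

Conversely, suppose that no such subset exists, and let $R$ be large. The points $z_\pm$ lie in different components of the compact set $E_R\setminus I$. This set therefore splits into two disjoint closed sets, one containing $z_+$ and the other $z_-$. Put $\varphi=\pm1$ on these sets and interpolate monotonically along $I$, with $\varphi(0)=0$.

For polynomial $f$, the components of $E_R\setminus I$ are semialgebraic and hence arcwise connected [3]. This gives the second statement.

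(ii) Here $E$ is an $m$-manifold. Let $E_0$ be its component through the origin. If $E_0$ is compact, every continuous map $E_0\to\Re^m$ has degree $0$ modulo $2$, which contradicts (E).

Suppose $E_0$ is unbounded, and let $\varphi$ be a nonzero constant on the other components. For $m=1$, take a global coordinate on $E_0\cong\Re$ that vanishes at the origin.

For $m\ge2$, use the map $(\zeta_1^2-\zeta_1,\zeta_2,\dots,\zeta_m)$ in a chart. It has degree zero on a large sphere. So it extends to $E_0$ with exactly two nondegenerate zeros, one of them at the origin. A diffeomorphism of $E_0$ that fixes the origin moves the other zero out of $E_R$. ◁

**Proof of Lemma 3.2:** By the Hautus test, the linearization of $\Sigma_1$ is stabilizable. Let $\kappa_0$ be a linear feedback that stabilizes it. By Lemma 2.2, $\kappa_0|_E$ has local degree $\pm1$.

Take $\varphi$ from (E), and compose it with a reflection if necessary so that the two degrees agree. On small spheres in $E$, the two maps are then homotopic in $\Re^m\setminus\{0\}$. This is Hopf's theorem for $m\ge2$ and is immediate for $m=1$. Interpolating across a shell, we may assume that $\varphi=\kappa_0$ near the origin.

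Extend $\varphi$ continuously to $\Re^{n+m}$, keeping it equal to $\kappa_0$ near the origin. Then approximate it by a smooth $\kappa$ with the same property. For a sufficiently close approximation, $\kappa$ has no zero in $E_R\setminus\{0\}$. ◁

**Proof of Lemma 3.3:** Choose $\varepsilon_0>0$ so that the ball $\{|z|\le\varepsilon_0\}$ lies in the region of attraction of $\dot z=F(z,\kappa(z))$.

*Step 1.* Take $Y$ and $T_0$ from (C), with $|x(T_0)|<\varepsilon_0$ for all $|x_0|\le R$. Approximate $Y$ uniformly by a smooth map, and subtract its value at $x_0=0$. Multiply the result by a cutoff in $t$ that vanishes near $0$ and $T_0$. For $\zeta=(x_0,y_0)$, add $a(t)y_0$, where $a$ decreases smoothly from $a(0)=1$ to $0$ in a short time.

These changes are uniformly bounded and can be made arbitrarily small in $L^1$, so the terminal inequality persists. The time derivative $w(t,\zeta)$ of the resulting signal is smooth and satisfies $w(t,0)=0$. As an input of $\Sigma_1$, it steers $\{|\zeta|\le R\}$ into $\{|z|<\varepsilon_0\}$ at time $T_0$.

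*Step 2.* Apply to $\Sigma_1$ the input

$$v=\beta w(t,\zeta)+(1-\beta)\kappa(z),\qquad\beta=\beta_1(t)\beta_2(\zeta).$$

Here $\beta_1,\beta_2\in[0,1]$ are smooth. We take $\beta_1=0$ outside $(\tau,T_0-\tau)$ and $\beta_1=1$ on $[2\tau,T_0-2\tau]$. We take $\beta_2=0$ for $|\zeta|\le\delta$ and $\beta_2=1$ for $|\zeta|\ge2\delta$.

If $\delta$ is small, Gronwall's inequality gives $|z(T_0)|<\varepsilon_0$ for $|\zeta|\le2\delta$, whatever $\beta$ is. If $\tau$ is small, continuous dependence gives the same for $2\delta\le|\zeta|\le R$.

Let $\pi_0(t,\zeta)$ be the resulting input signal. It is smooth and satisfies (i). After time $T_0$ the solutions follow $\kappa$ and converge uniformly to zero, so (iii) holds for large $T$. Extend $\pi_0$ smoothly from $[0,T]\times\{|\zeta|\le R\}$ to the whole space.

*Step 3.* Let $\chi\ge0$ be smooth and positive exactly on $\mathcal U=\{t>\tau,\ |\zeta|>\delta\}$. Put $\pi=\pi_0+\chi P$, where $P(t)$ is an $\Re^m$-valued polynomial of degree less than $p$.

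For each $(t,\zeta)\in\mathcal U$, exactly one $P\in\Re^{mp}$ makes $\pi,\partial_t\pi,\dots,\partial_t^{p-1}\pi$ all vanish at $(t,\zeta)$. This $P$ depends smoothly on $(t,\zeta)$. Since $\dim\mathcal U=n+m+1<mp$, such polynomials form a set of measure zero. Choose a small $P$ outside this set. Then (i) and (iii) persist, and (ii) holds on $\mathcal U$.

Outside $\mathcal U$, the trajectory $z^*$ solves $\dot z=F(z,\kappa(z))$ from $\zeta$. If $\zeta\ne0$, then $\zeta$ is not an equilibrium. By uniqueness, $\dot z^*\ne0$, and so $X^*\notin Z$. ◁

**Proof of Lemma 3.4:** Let $S=S^0+\tilde S$. Every entry of $S^0$ equals $1$. The entries of $\tilde S$ are trigonometric polynomials of degree at most $q$, with coefficients so small that no entry of $S$ vanishes.

If $a=0$ and $\varrho\ne0$, then $S_j=S(\theta)(-\varrho D)^j$. The first rows of $S_1,\dots,S_N$ form a Vandermonde matrix with distinct nonzero nodes, multiplied by an invertible diagonal matrix. Hence $M$ has rank $N$.

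Now let $a\ne0$. Since $S_j$ is homogeneous of degree $j$ in $(a,\varrho)$, it suffices to exclude $M\lambda=0$ for $|a|=|\lambda|=1$. The parameters $(\theta,a,\varrho,\lambda)$ then range over a manifold of dimension $2d+N-1<mq$.

Fix these parameters, and choose $i,l$ with $\lambda_i\ne0$ and $a_l\ne0$. Vary the $i$-th column of $\tilde S$ by trigonometric polynomials in $\theta_l$. In this way we can prescribe the derivatives of orders $0,\dots,q$ at $s=0$ of that column along $\theta+sa$. Multiplication by $\lambda_ie^{-is\varrho}$, where $i$ is the column index, acts invertibly on these derivatives. So the affine map from the coefficients of $\tilde S$ to $M\lambda\in\Re^{mq}$ is onto.

It follows that the set of coefficients and parameters for which $M\lambda=0$ is a manifold of smaller dimension than the coefficient space. By Sard's theorem, its projection to the coefficient space has measure zero. Any sufficiently small coefficient vector outside this projection gives the required $S$. ◁
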